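\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\MP}{\mathrm{MPMRF}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\begin{document}

\title{A covariance interpolation identity for tree-structured\\ Markov random fields with Poisson marginal distributions}
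\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian interpolation formula is shown to have an exact counterpart for the tree-structured Poisson Markov random fields of C\^ot\'e, Cossette and Marceau. Take two such fields with the same mean, on unrelated trees, and any function of their common components. Its two expectations differ by the sum, over pairs of components, of the difference of covariances times an average of the function's mixed second difference. The averaging distributions do not depend on the function, and each tree may have any number of unobserved vertices. The inequalities of Slepian and Kahane therefore hold throughout the family; in particular, the supermodular order coincides with the entrywise order of covariance matrices. We also bound the total variation distance between two fields by their covariances, with the optimal universal constant, and we bound the effect of a change of tree on stop-loss premiums. The proof rests on a mean value identity for pairs of tree metrics.
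\end{abstract}

\textbf{Keywords}: Multivariate Poisson distributions, dependence trees, Slepian's inequality, Kahane's inequality, supermodular order, tree metrics.

\section{Introduction}

The tree of a graphical model is seldom known with certainty, so one would like to know how an expectation reacts when the tree is replaced by another. For Gaussian vectors, a single formula answers this. If $\boldsymbol{G}$ and $\boldsymbol{G}'$ are Gaussian with the same means and variances, and $f$ is smooth with bounded derivatives, then
\begin{equation}
\E[f(\boldsymbol{G}')]-\E[f(\boldsymbol{G})]=\sum_{u<v}\big(\Cov(G'_u,G'_v)-\Cov(G_u,G_v)\big)\,\E[\partial_u\partial_vf(\bZ)],
\label{eq:gauss}
\end{equation}
where $\bZ$ is a mixture of Gaussian vectors; see, for instance, \citet{muller2001}. The inequality of \citet{slepian} follows when all covariances increase. The stronger inequality of \citet{kahane} follows when some increase and others decrease, provided the mixed derivatives of $f$ have matching signs.

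\citet{ccm} introduce a family of tree-structured Markov random fields (MRFs) whose marginal distributions are Poisson with a common mean $\lambda$, whatever the tree and the dependence parameters. Their Theorem~6 shows that raising the parameters on a fixed tree increases the field in the supermodular order. Their Remark~1 points out that rearranging the same parameters on another tree raises some covariances and lowers others, which rules out such an ordering. \citet{ccmshape} accordingly compare different trees through the sum of the components. Yet covariances moving in both directions are no obstacle to \eqref{eq:gauss}. We therefore ask whether \eqref{eq:gauss} itself holds in this Poisson family, from one tree to another.

There is no evident reason why it should. The proof of \eqref{eq:gauss} moves along a segment of covariance matrices, whereas the covariance matrices of trees do not form a convex set. Moreover, a tree may carry exponentially many common shocks, and the collection of shocks changes with the tree. The answer is nonetheless positive. Theorem~\ref{th:main} states that, for any two fields $\bN$ and $\bN'$ of the family with the same $\lambda$,
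\[
\E[f(\bN')]-\E[f(\bN)]=\sum_{u<v}\big(\Cov(N'_u,N'_v)-\Cov(N_u,N_v)\big)\,\E[\Delta_u\Delta_vf(\bZ^{uv})],
\]
where $\Delta_u$ is a forward difference and the count vectors $\bZ^{uv}$ do not depend on $f$. The same holds for subvectors, with the sum restricted to the observed pairs. The content of the identity is that each pair is weighted by a \emph{probability} distribution, so that both the signs and the sizes of the second differences can be exploited.

Several earlier results are close to ours. For infinitely divisible vectors, \citet{hps} give an interpolation identity, and \citet{st} and \citet{bbm} give comparison theorems. These are expressed through the two L\'evy measures, and leave the task of comparing them. \citet{kp} characterize the supermodular order by covariances for another class of Poisson vectors. There, the two vectors share a prescribed collection of shocks, whose intensities are recovered linearly from the covariances by M\"obius inversion. \citet{ar}, extending the result of \citet{hupan} for chains, order general Markov tree distributions whose edges are ordered on a common tree. For Ising models observed at the leaves of possibly different trees, \citet{cddk} bound the total variation distance by the largest discrepancy between correlations, times a polynomial in the number of leaves. To our knowledge, neither a covariance identity across trees nor an inequality of Kahane's type was known for the Poisson fields considered here.

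Section~\ref{s:family} recalls the family. Section~\ref{s:mvt} proves the combinatorial core of the paper, a mean value identity for two tree metrics. In Section~\ref{s:main}, we derive the interpolation identity and show that it fails for unequal means and for graphs with a cycle. Stochastic orderings are obtained in Section~\ref{s:order}, and quantitative bounds in Section~\ref{s:bounds}. A numerical example is given in Section~\ref{s:num}.

\section{The family of MRFs}
\label{s:family}

\subsection{Notations and definitions}

Let $\cT=(\cV,\cE)$ be a finite tree, $\lambda>0$ and $\ba\in[0,1]^{\cE}$. Choose a root $r$, write $\pa(v)$ and $\mathrm{ch}(v)$ for the parent and the children of $v$, and put $\alpha_{(\pa(r),r)}=0$. For a count variable $Y$, the binomial thinning $\alpha\circ Y$ is a sum of $Y$ independent Bernoulli$(\alpha)$ variables. Following \citet{ccm}, we write $\bN\sim\MP(\lambda,\ba,\cT)$ if
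\[
N_r=L_r,\qquad N_v=\alpha_{(\pa(v),v)}\circ N_{\pa(v)}+L_v,\quad v\neq r,
\]
where $L_v\sim\mathrm{Poisson}(\lambda(1-\alpha_{(\pa(v),v)}))$ and all innovations and Bernoulli variables are independent. By their Theorems~1, 2 and~5, each $N_v$ is Poisson$(\lambda)$, the distribution of $\bN$ does not depend on $r$, and
\begin{equation}
\Cov(N_u,N_v)=\lambda\rho_{uv},\qquad \rho_{uv}=\prod_{e\in\mathrm{path}(u,v)}\alpha_e .
\label{eq:cov}
\end{equation}
By their Theorem~4, the joint probability generating function (pgf) satisfies
\begin{equation}
\ln\cP_{\bN}(\bt)=\lambda\sum_{v\in\cV}(1-\alpha_{(\pa(v),v)})(\eta_v-1),\qquad
\eta_v=t_v\prod_{j\in\mathrm{ch}(v)}(1-\alpha_{(v,j)}+\alpha_{(v,j)}\eta_j).
\label{eq:pgf}
\end{equation}

Throughout, $y_v=t_v-1$. For a set of vertices $A$, we put $\bt^A=\prod_{v\in A}t_v$ and $\by^A=\prod_{v\in A}y_v$, so that
\begin{equation}
\bt^B-1=\sum_{\emptyset\neq A\subseteq B}\by^A.
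\label{eq:expand}
\end{equation}
We write $\boldsymbol{1}_A$ for the indicator vector of $A$, and $\spn(A)$ for the set of edges lying on a path between two vertices of $A$. A subscript $uv$ refers to an unordered pair of distinct vertices, and $\sum_{uv}$ counts each pair once. Primes mark the objects attached to a second tree $\cT'$.

\subsection{Common shocks of a subvector}

Fix a set $\cU\subseteq\cV$ of observed vertices. Keep each edge $e$ with probability $\alpha_e$, independently, and let $\Pi(\ba,\cT)$ be the partition of $\cU$ induced by the connected components. The next lemma is a convenient form of the common shock representation in Proposition~2.7 of \citet{ccdm}.

\begin{lem}[Shocks as clusters]
\label{lem:shock}
Let $\bN\sim\MP(\lambda,\ba,\cT)$ and $\bX=(N_v,\,v\in\cU)$. Then
\begin{equation}
\ln\cP_{\bX}(\bt)=\lambda\,\E\Big[\sum_{B\in\Pi(\ba,\cT)}(\bt^B-1)\Big]
=\lambda\sum_{\emptyset\neq A\subseteq\cU}\by^A\prod_{e\in\spn(A)}\alpha_e .
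\label{eq:shock}
\end{equation}
\end{lem}

\begin{proof}
Let $W_v$ consist of $v$ and of its descendants joined to it by kept edges. The recursion in \eqref{eq:pgf} gives $\eta_v=\E[\bt^{W_v}]$. The set $W_v$ is a component exactly when $v=r$ or the edge $(\pa(v),v)$ is deleted. This event has probability $1-\alpha_{(\pa(v),v)}$ and is independent of $W_v$. Each component arises from exactly one $v$, so the first equality follows upon setting $t_v=1$ outside $\cU$. The second follows from \eqref{eq:expand}, since $A$ lies within a block exactly when all edges of $\spn(A)$ are kept.
\end{proof}

\section{A mean value identity for tree metrics}
\label{s:mvt}

In this section, the edges of $\cT$ have lengths $\ell_e\in[0,\infty)$; later we take $\ell_e=-\ln\alpha_e$. Put $\Lambda(A)=\sum_{e\in\spn(A)}\ell_e$, and let $\delta_{uv}=\Lambda(\{u,v\})$ be the distance from $u$ to $v$. Fix a set $B$ of vertices. Removing an edge $e$ splits $B$ into two possibly empty parts, $S_e$ and $B\setminus S_e$. Define
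\begin{equation}
\Phi_{B}(\bt)=\sum_{e\in\cE}\ell_e\,(\bt^{S_e}-1)(\bt^{B\setminus S_e}-1)=\sum_{A\subseteq B}\Lambda(A)\,\by^A .
\label{eq:Phi}
\end{equation}
The two expressions agree by \eqref{eq:expand}, because $e\in\spn(A)$ exactly when $A$ meets both parts. Our goal is to compare the polynomials $\Phi_B$ and $\Phi'_B$ of two trees containing $B$.

\subsection{Telescoping along a hierarchy}

For $S\subseteq B$, set
\[
g(S)=\bt^S+\bt^{B\setminus S}-\bt^B-1,\qquad C(S)=g(S)-\sum_{u\in S}g(u),
\]
where $g(u)$ abbreviates $g(\{u\})$. Then $g(\emptyset)=0$, $g(S)=g(B\setminus S)$ and $\Phi_B=-\sum_e\ell_eg(S_e)$. For $K\subseteq B\setminus\{u,v\}$, the second difference of $g$ is
\begin{equation}
D_{uv}(K)=g(K\cup\{u,v\})-g(K\cup\{u\})-g(K\cup\{v\})+g(K)
=y_uy_v\big(\bt^K+\bt^{B\setminus(K\cup\{u,v\})}\big).
\label{eq:D}
\end{equation}
For $u\notin J$, put
\[
I(u,J)=g(J\cup\{u\})-g(J)-g(u)=C(J\cup\{u\})-C(J).
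\]
For any enumeration $v_1,\dots,v_k$ of $J$, telescoping gives
\begin{equation}
I(u,J)=\sum_{j=1}^kD_{uv_j}(\{v_1,\dots,v_{j-1}\}).
\label{eq:chain}
\end{equation}
This is formally the chain rule for mutual information.

\begin{deff}[Hierarchical array]
A real array $n=(n_{uv})$, indexed by the pairs of $B$, is hierarchical if $n_{uw}\geq\min(n_{uv},n_{vw})$ for all distinct $u,v,w$. For $x\in\mathbb{R}$, the relation ``$u=v$ or $n_{uv}>x$'' is then an equivalence. We denote its set of classes by $\mathcal{H}_x(n)$.
\end{deff}

Hierarchical arrays are stable under the addition of a constant and under entrywise minima. For such an array, define
\[
\Psi(n)=\int_{\mathbb{R}}\Big(\sum_{A\in\mathcal{H}_x(n)}C(A)-C(B)\,1_{\{x<0\}}\Big)\,\mathrm{d}x .
\]
The integrand is a step function with bounded support, since $C$ vanishes on singletons. Two partitions $\mathcal{H}_x(n)$ and $\mathcal{H}_x(\tilde n)$ can differ only if $x$ lies between $n_{uv}$ and $\tilde n_{uv}$ for some pair, so $\Psi$ is continuous. A change of variable gives
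\begin{equation}
\Psi(n+\theta)=\Psi(n)+\theta\,C(B),\qquad\theta\in\mathbb{R}.
\label{eq:shift}
\end{equation}

The following lemma assigns one set to each pair, in the manner of the conditioning sets of a vine \citep{bc}. Its point is that a single assignment suits both a hierarchy and an unrelated linear order.

\begin{lem}[Simultaneous telescoping]
\label{lem:tel}
Let $n$ be hierarchical, let $\prec$ be any linear order on $B$, and put $P_u=\{v:v\prec u\}$. There are sets $K_{uv}\subseteq B\setminus\{u,v\}$ such that $w_{uv}=D_{uv}(K_{uv})$ satisfies
\[
\text{\rm(a)}\quad\sum_{v\in P_u}w_{uv}=I(u,P_u)\ \text{ for all }u\in B;\qquad\qquad
\text{\rm(b)}\quad\Psi(n)=\sum_{uv}n_{uv}w_{uv}.
\]
These sets depend only on $\prec$ and on the relative order, ties included, of the entries of $n$.
\end{lem}

\begin{proof}
For each $u$, list $P_u$ as $v_1,v_2,\dots$ so that $n_{uv_j}$ is nonincreasing, breaking ties by $\prec$. Set $K_{uv_j}=\{v_1,\dots,v_{j-1}\}$. Every pair receives exactly one set. By \eqref{eq:chain}, we have $\sum_{v\in J}w_{uv}=I(u,J)$ for each initial segment $J$ of this list, which proves (a).

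Let $A\in\mathcal{H}_x(n)$ and $u\in A$. Then $A\cap P_u=\{v\in P_u:n_{uv}>x\}$ is such an initial segment. Hence
\[
\sum_{\{u,v\}\subseteq A}w_{uv}=\sum_{u\in A}\Big(C\big((A\cap P_u)\cup\{u\}\big)-C(A\cap P_u)\Big)=C(A).
\]
This includes $A=B$, which is a class when $x$ is small enough. The integrand defining $\Psi(n)$ thus equals $\sum_{uv}(1_{\{x<n_{uv}\}}-1_{\{x<0\}})w_{uv}$, and (b) follows by integration.
\end{proof}

\subsection{Comparing two trees}

\begin{theorem}[Mean value identity]
\label{th:mvt}
Let $\cT$ and $\cT'$ be trees with nonnegative edge lengths, whose vertex sets both contain $B$. There are random sets $K^B_{uv}\subseteq B\setminus\{u,v\}$ such that, as polynomials in $\bt$,
\begin{equation}
\Phi_B(\bt)-\Phi'_B(\bt)=\sum_{\{u,v\}\subseteq B}(\delta_{uv}-\delta'_{uv})\,y_uy_v\,\E\big[\bt^{K^B_{uv}}\big].
\label{eq:mvt}
\end{equation}
\end{theorem}

\begin{proof}
Both sides vanish if $|B|\leq1$, so let $|B|\geq2$. We split the left-hand side into an additive part and a hierarchical part, and write both as integrals of the same second differences.

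\emph{Step 1: decomposition.} Root $\cT$ anywhere, and let $S_e$ be the part of $B$ that $e$ separates from the root. Put
\[
a_u=\sum_{e:\,u\in S_e}\ell_e,\qquad m_{uv}=\sum_{e:\,u,v\in S_e}\ell_e .
\]
These are the depths of $u$ and of the last common ancestor of $u$ and $v$. The array $m$ is nonnegative and hierarchical, and $\delta_{uv}=a_u+a_v-2m_{uv}$. This is the Farris transform of phylogenetics; see \citet{ss}.

For $x\geq0$, consider the edges whose upper end has depth at most $x$ and whose lower end has depth greater than $x$. Their sets $S_e$ are disjoint, and $m_{uv}>x$ exactly when one of them contains $u$ and $v$. Since $C$ vanishes on sets with at most one element, integrating in $x$ gives
\[
\Psi(m)=\sum_e\ell_eC(S_e)=-\Phi_B-\sum_ua_ug(u).
\]
Do the same for $\cT'$, and set
\[
c_u=\tfrac12(a_u-a'_u),\qquad p_{uv}=c_u+c_v,\qquad q_{uv}=m_{uv}-m'_{uv}.
\]
Then
\begin{equation}
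\delta_{uv}-\delta'_{uv}=2(p_{uv}-q_{uv}),\qquad
\Phi_B-\Phi'_B=-2\sum_uc_ug(u)-\big(\Psi(m)-\Psi(m')\big).
\label{eq:split}
\end{equation}

\emph{Step 2: a family of second differences.} Label $B$ as $\{1,\dots,k\}$ so that $c_1\leq\dots\leq c_k$. For $\theta\in\mathbb{R}$, let
\[
n(\theta)=\min(m,\,m'+\theta),
\]
which is hierarchical. Let $\prec_\theta$ order $B$ by increasing $|2c_u-\theta|$, the smaller label coming first in case of a tie. Lemma~\ref{lem:tel}, applied to $n(\theta)$ and $\prec_\theta$, provides sets $K_{uv}(\theta)$ and polynomials $w_{uv}(\theta)=D_{uv}(K_{uv}(\theta))$.

Let $F$ be the finite set of all numbers $2c_u$, $p_{uv}$ and $m_{uv}-m'_{ij}$. On each interval of $\mathbb{R}\setminus F$, the order $\prec_\theta$ and the relative order of the entries of $n(\theta)$ are constant. Hence so is each $w_{uv}(\theta)$. Fix $R$ such that $F\subset(-R,R)$.

\emph{Step 3: the hierarchical part.} For $\theta\notin F$, Lemma~\ref{lem:tel}(b) gives
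\[
\frac{\mathrm{d}}{\mathrm{d}\theta}\Psi(n(\theta))=\sum_{uv}1_{\{\theta<q_{uv}\}}\,w_{uv}(\theta).
\]
We have $n(R)=m$ and $n(-R)=m'-R$. The continuity of $\Psi$ and \eqref{eq:shift} then yield
\begin{equation}
\int_{-R}^R\sum_{uv}1_{\{\theta<q_{uv}\}}\,w_{uv}(\theta)\,\mathrm{d}\theta=\Psi(m)-\Psi(m')+R\,C(B).
\label{eq:hier}
\end{equation}

\emph{Step 4: the additive part.} Fix $\theta\notin F$ and put $J_u=\{v<u:p_{uv}>\theta\}$. If $v\prec_\theta u$, the nonzero number
\[
2(p_{uv}-\theta)=(2c_u-\theta)+(2c_v-\theta)
\]
has the sign of $2c_u-\theta$. Thus the pairs with $p_{uv}>\theta$ are those whose later element $u$, for $\prec_\theta$, satisfies $2c_u>\theta$.

For such a $u$, the inequality $|2c_v-\theta|<2c_u-\theta$ means that $c_v<c_u$ and $p_{uv}>\theta$, and equality occurs only if $c_v=c_u$. By the rule for ties, the set of predecessors of $u$ is exactly $J_u$. If instead $2c_u<\theta$, then $J_u$ is empty. Lemma~\ref{lem:tel}(a) therefore gives
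\[
\sum_{uv}1_{\{\theta<p_{uv}\}}\,w_{uv}(\theta)=\sum_uI(u,J_u).
\]
For $v<u$, let $b_{uv}=D_{uv}(\{v+1,\dots,u-1\})$, which does not depend on $\theta$. The set $J_u$ is an initial segment of the list $u-1,u-2,\dots,1$. By \eqref{eq:chain}, the last sum equals $\sum_{uv}1_{\{\theta<p_{uv}\}}b_{uv}$. Its integral over $[-R,R]$ is
\[
\sum_{uv}(p_{uv}+R)\,b_{uv}=\sum_uc_u\sum_{v\neq u}b_{uv}+R\sum_{uv}b_{uv}.
\]
Using \eqref{eq:chain} again, we find $\sum_{uv}b_{uv}=\sum_uI(u,\{1,\dots,u-1\})=C(B)$ and
\[
\sum_{v\neq u}b_{uv}=I(u,\{1,\dots,u-1\})+I(u,\{u+1,\dots,k\})=-2g(u),
\]
where the four other terms cancel because $g(S)=g(B\setminus S)$. Hence
\begin{equation}
\int_{-R}^R\sum_{uv}1_{\{\theta<p_{uv}\}}\,w_{uv}(\theta)\,\mathrm{d}\theta=-2\sum_uc_ug(u)+R\,C(B).
\label{eq:add}
\end{equation}

\emph{Step 5: conclusion.} Subtracting \eqref{eq:hier} from \eqref{eq:add} and using \eqref{eq:split}, we obtain, with oriented integrals,
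\[
\Phi_B-\Phi'_B=\sum_{uv}\int_{q_{uv}}^{p_{uv}}D_{uv}(K_{uv}(\theta))\,\mathrm{d}\theta .
\]
If $p_{uv}=q_{uv}$, take $K^B_{uv}=\emptyset$. Otherwise, draw $\theta$ uniformly between $q_{uv}$ and $p_{uv}$, and let $K^B_{uv}$ be either $K_{uv}(\theta)$ or its complement in $B\setminus\{u,v\}$, with probability $1/2$ each. By \eqref{eq:D}, the integral for the pair $uv$ equals $2(p_{uv}-q_{uv})y_uy_v\E[\bt^{K^B_{uv}}]$. With \eqref{eq:split}, this is \eqref{eq:mvt}.
\end{proof}

\begin{ex}
Let $B=\{1,2,3,4\}$. Suppose $\cT$ has an edge of length $1$ with $S_e=\{1,2\}$, that $\cT'$ has one with $S_e=\{1,3\}$, and that all other edges have length $0$. Then $\delta-\delta'$ equals $1$ on the pairs $13$ and $24$, equals $-1$ on $12$ and $34$, and vanishes on $14$ and $23$. The construction above produces
\begin{multline*}
(t_1t_2-1)(t_3t_4-1)-(t_1t_3-1)(t_2t_4-1)\\
=y_1y_3\frac{1+t_2t_4}{2}+y_2y_4\frac{t_1+t_3}{2}-y_1y_2\frac{1+t_3t_4}{2}-y_3y_4\frac{t_1+t_2}{2},
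\end{multline*}
as one can check by expansion. Replacing the four fractions by $1$ also gives an identity, so the random sets are not unique.
\end{ex}

\section{The interpolation identity}
\label{s:main}

From now on, $\bN\sim\MP(\lambda,\ba,\cT)$ and $\bN'\sim\MP(\lambda,\ba',\cT')$, where $\cT=(\cV,\cE)$ and $\cT'=(\cV',\cE')$ are arbitrary finite trees. We fix $\cU\subseteq\cV\cap\cV'$ with $d$ elements, and put
\[
\bX=(N_v,\,v\in\cU),\qquad\bX'=(N'_v,\,v\in\cU),\qquad\gamma_{uv}=\Cov(N'_u,N'_v)-\Cov(N_u,N_v).
\]
Sums over pairs now range over $\cU$. For $f:\mathbb{N}^{\cU}\to\mathbb{R}$, let $\Delta_uf(\bx)=f(\bx+\boldsymbol{1}_{\{u\}})-f(\bx)$. We call $f$ \emph{admissible} if $|f(\bx)|\leq a\,\mathrm{e}^{b|\bx|}$ for some constants $a$ and $b$, where $|\bx|=\sum_vx_v$.

\begin{theorem}[Covariance interpolation]
\label{th:main}
There are random vectors $\bZ^{uv}$ with values in $\mathbb{N}^{\cU}$ such that, for every admissible $f$,
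\begin{equation}
\E[f(\bX')]-\E[f(\bX)]=\sum_{uv}\gamma_{uv}\,\E\big[\Delta_u\Delta_vf(\bZ^{uv})\big].
\label{eq:main}
\end{equation}
Every component of every $\bZ^{uv}$ is stochastically dominated by $1+\mathrm{Poisson}(\lambda)$.
\end{theorem}

\begin{proof}
It suffices to construct vectors with the stated domination such that
\begin{equation}
\cP_{\bX'}(\bt)-\cP_{\bX}(\bt)=\sum_{uv}\gamma_{uv}\,(t_u-1)(t_v-1)\,\cP_{\bZ^{uv}}(\bt),\qquad\bt\in[-1,1]^{\cU}.
\label{eq:mainpgf}
\end{equation}
Indeed, comparing coefficients gives \eqref{eq:main} when $f$ is the indicator of a point. By H\"older's inequality, all the vectors involved have finite exponential moments of every order, so \eqref{eq:main} extends to admissible $f$ by summation.

Suppose first that all dependence parameters are positive. Give the edges the lengths $\ell_e=-\ln\alpha_e$ and $\ell'_e=-\ln\alpha'_e$. For $s\in[0,1]$, take independent partitions
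\begin{equation}
\Pi(\ba^{1-s},\cT)\quad\text{and}\quad\Pi((\ba')^{s},\cT')
\label{eq:two}
\end{equation}
of $\cU$, the powers being entrywise. Let $\nu_s(B)$ be the probability that the nonempty set $B$ is a block of their common refinement. A nonempty set $A$ lies within a block of the refinement exactly when it lies within a block of each partition. Thus
\begin{equation}
\sum_{B\supseteq A}\nu_s(B)=\mathrm{e}^{-(1-s)\Lambda(A)-s\Lambda'(A)}.
\label{eq:nu}
\end{equation}
Define $\bX^{(s)}=\sum_BY_B\boldsymbol{1}_B$, with independent $Y_B\sim\mathrm{Poisson}(\lambda\nu_s(B))$. By \eqref{eq:nu} for singletons, its components are Poisson$(\lambda)$. Its pgf is $\mathrm{e}^{\lambda Q_s}$, where, by \eqref{eq:expand} and \eqref{eq:nu},
\[
Q_s=\sum_B\nu_s(B)(\bt^B-1)=\sum_{A\neq\emptyset}\mathrm{e}^{-(1-s)\Lambda(A)-s\Lambda'(A)}\,\by^A .
\]
Lemma~\ref{lem:shock} shows that $\bX^{(0)}$ and $\bX^{(1)}$ are distributed as $\bX$ and $\bX'$. Differentiating, then using \eqref{eq:nu} and \eqref{eq:Phi}, we get
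\[
\frac{\partial Q_s}{\partial s}=\sum_{A\neq\emptyset}\big(\Lambda(A)-\Lambda'(A)\big)\,\by^A\sum_{B\supseteq A}\nu_s(B)
=\sum_B\nu_s(B)\,(\Phi_B-\Phi'_B).
\]
Apply Theorem~\ref{th:mvt} to each $B$, multiply by $\lambda\mathrm{e}^{\lambda Q_s}$, and integrate in $s$:
\begin{equation}
\cP_{\bX'}(\bt)-\cP_{\bX}(\bt)=\sum_{uv}\lambda(\delta_{uv}-\delta'_{uv})\,y_uy_v\int_0^1\sum_{B\supseteq\{u,v\}}\nu_s(B)\,\E\big[\bt^{K^B_{uv}}\big]\,\cP_{\bX^{(s)}}(\bt)\,\mathrm{d}s .
\label{eq:integrated}
\end{equation}
For each pair, draw $(s,B)$ with density proportional to $\nu_s(B)1_{\{u,v\in B\}}$. Given $(s,B)$, let
\begin{equation}
\bZ^{uv}=\bX^{(s)}+\boldsymbol{1}_{K^B_{uv}},
\label{eq:Z}
\end{equation}
with independent summands. This vector has the required domination. By \eqref{eq:nu}, the integral in \eqref{eq:integrated} equals $\cP_{\bZ^{uv}}(\bt)\int_0^1\mathrm{e}^{-(1-s)\delta_{uv}-s\delta'_{uv}}\mathrm{d}s$. Moreover, by \eqref{eq:cov},
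\[
\lambda(\delta_{uv}-\delta'_{uv})\int_0^1\mathrm{e}^{-(1-s)\delta_{uv}-s\delta'_{uv}}\,\mathrm{d}s=\lambda\big(\mathrm{e}^{-\delta'_{uv}}-\mathrm{e}^{-\delta_{uv}}\big)=\gamma_{uv}.
\]
This proves \eqref{eq:mainpgf}.

If some parameters vanish, replace them by $1/j$ and let $j\to\infty$. The covariances and the pgfs of both fields converge, by \eqref{eq:cov} and \eqref{eq:shock}. The domination makes the corresponding vectors $\bZ^{uv}$ tight. Along a subsequence they all converge in distribution, and their limits satisfy both the domination and \eqref{eq:mainpgf}.
\end{proof}

Only covariances between observed vertices appear in \eqref{eq:main}. The next two examples show that the identity depends on both defining features of the family, the common mean and the tree. In each, two different distributions have the same marginals and covariances, which \eqref{eq:main} would forbid.

\begin{ex}[Unequal means]
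\citet{ccdm} allow the mean to vary between vertices. Let $N_0\sim\mathrm{Poisson}(\mu)$ be unobserved, and let $N_i=\theta\circ N_0+L_i$ with $L_i\sim\mathrm{Poisson}(1-\mu\theta)$, $i=1,2,3$. For both $(\mu,\theta)=(1,1/2)$ and $(\mu,\theta)=(4,1/4)$, the observed variables are Poisson$(1)$ with covariances $\mu\theta^2=1/4$. Their joint third cumulant $\mu\theta^3$ equals $1/8$ in the first case and $1/16$ in the second.
\end{ex}

\begin{ex}[A cycle]
The middle expression in \eqref{eq:shock} defines a vector with Poisson$(\lambda)$ marginals on any graph. On a triangle with parameters $1/2$, its covariances are $5\lambda/8$ and its joint third cumulant is $\lambda/2$. The three leaves of a star with parameters $\sqrt{5/8}$ have the same covariances, but their joint third cumulant is $\lambda(5/8)^{3/2}\neq\lambda/2$.
\end{ex}

\section{Dependence ordering}
\label{s:order}

We begin with the counterpart of Kahane's inequality. It gives information on any two fields with the same mean, since the signs below can always be chosen to match those of $\gamma$.

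\begin{cor}[Comparison with arbitrary signs]
\label{cor:kahane}
Choose a sign $\sigma_{uv}\in\{-1,1\}$ for each pair of $\cU$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\sigma_{uv}\gamma_{uv}\geq0$ for all pairs;
\item[\rm(b)] $\E[f(\bX)]\leq\E[f(\bX')]$ for every admissible $f$ such that $\sigma_{uv}\Delta_u\Delta_vf\geq0$ for all pairs.
\end{itemize}
\end{cor}

\begin{proof}
Under (a), every term of \eqref{eq:main} is nonnegative for such an $f$. Conversely, apply (b) to $f(\bx)=\sigma_{uv}x_ux_v$.
\end{proof}

\begin{deff}[Supermodular and convex orders]
A function $f$ on $\mathbb{N}^{\cU}$ is supermodular if $\Delta_u\Delta_vf\geq0$ for all $u\neq v$. We write $\bX\preceq_{sm}\bX'$ if $\E[f(\bX)]\leq\E[f(\bX')]$ for every admissible supermodular $f$. For integrable real variables, we write $W\preceq_{cx}W'$ if $\E[W]=\E[W']$ and $\pi_W\leq\pi_{W'}$, where $\pi_W(x)=\E[\max(W-x,0)]$ is the stop-loss function.
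\end{deff}

\begin{cor}[Characterization of the supermodular order]
\label{cor:sm}
We have $\bX\preceq_{sm}\bX'$ if and only if $\rho_{uv}\leq\rho'_{uv}$ for all pairs of $\cU$. When $\cU=\cV$, this reduces to the $d-1$ inequalities
\begin{equation}
\alpha_{(u,v)}\leq\rho'_{uv},\qquad(u,v)\in\cE .
\label{eq:edges}
\end{equation}
\end{cor}

\begin{proof}
The first claim is Corollary~\ref{cor:kahane} with all signs positive. Condition \eqref{eq:edges} is clearly necessary. For sufficiency, \eqref{eq:cov} gives $\rho'_{uv}\rho'_{vw}\leq\rho'_{uw}$. Multiplying \eqref{eq:edges} along the path from $u$ to $w$ in $\cT$ then gives $\rho_{uw}\leq\rho'_{uw}$.
\end{proof}

For $\cT=\cT'$, this recovers Theorem~6 of \citet{ccm}. Since indicators of lower orthants and the function $-\max_vx_v$ are supermodular, ordered covariances also imply Slepian's inequalities
\[
\Pr(\bX\leq\bx)\leq\Pr(\bX'\leq\bx),\qquad\E\big[\max_vX_v\big]\geq\E\big[\max_vX'_v\big].
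\]

Corollary~\ref{cor:sm} also gives the direction of the error made by choosing a wrong tree. Suppose $\bX'$ is the true vector. A modeller picks any tree $\cT$ on $\cU$ and assigns to each edge the true correlation of its endpoints. Then \eqref{eq:edges} holds with equality, so the fitted field is below the true one in the supermodular order. It never overstates a stop-loss premium of a positively weighted sum of the components.

\begin{ex}[Series tree and star]
For $d\geq3$, let $\bN$ be defined on the series tree $1,2,\dots,d$ with all parameters equal to $\alpha$, and $\bN'$ on the star centred at $1$ with all parameters equal to $\beta$. Then $\bN\preceq_{sm}\bN'$ if and only if $\alpha\leq\beta^2$, and $\bN'\preceq_{sm}\bN$ if and only if $\beta\leq\alpha^{d-1}$.
\end{ex}

Mixed signs allow us to compare net positions, in which some counts offset others.

\begin{cor}[Weighted sums]
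\label{cor:cx}
Let $\boldsymbol{\omega}\in\mathbb{R}^{\cU}$ satisfy $\omega_u\omega_v\gamma_{uv}\geq0$ for all pairs. Then $\sum_v\omega_vX_v\preceq_{cx}\sum_v\omega_vX'_v$.
\end{cor}

\begin{proof}
The means agree. Let $f(\bx)=\max(\sum_v\omega_vx_v-a,0)$, $a\in\mathbb{R}$. By convexity, $\Delta_u\Delta_vf$ is nonnegative if $\omega_u\omega_v>0$, nonpositive if $\omega_u\omega_v<0$, and zero otherwise. Every term of \eqref{eq:main} is thus nonnegative.
\end{proof}

\section{Distance between two fields}
\label{s:bounds}

\subsection{Joint distributions}

The following bound involves neither the shapes of the trees nor their numbers of unobserved vertices.

\begin{cor}[Total variation]
\label{cor:tv}
We have
\[
\sup_{H\subseteq\mathbb{N}^{\cU}}\big|\Pr(\bX'\in H)-\Pr(\bX\in H)\big|\leq2\sum_{uv}|\gamma_{uv}|,
\]
and $2$ cannot be replaced by a smaller universal constant.
\end{cor}

\begin{proof}
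An indicator $f$ satisfies $|\Delta_u\Delta_vf|\leq2$, so \eqref{eq:main} gives the bound. For optimality, take a single edge with $\alpha=0$ and $\alpha'=1$, so that $\gamma_{12}=\lambda$. The set $\{x_1\neq x_2\}$ has probability $2\lambda+O(\lambda^2)$ under the first field, as $\lambda\to0$, and probability $0$ under the second.
\end{proof}

\subsection{Sum of the components}

Assume now that $\cU=\cV=\cV'$, and let $M=|\bN|$ and $M'=|\bN'|$. By Theorem~7 of \citet{ccm}, $M$ is compound Poisson with rate $\lambda_M=\lambda(d-\sum_e\alpha_e)$. Let
\[
\gamma^+=\sum_{uv}\max(\gamma_{uv},0),\qquad\gamma^-=\sum_{uv}\max(-\gamma_{uv},0)
\]
be the total covariance gained and lost in passing from $\bN$ to $\bN'$.

\begin{theorem}[Stop-loss premiums]
\label{th:sl}
For every integer $k$,
\begin{equation}
\pi_{M'}(k)-\pi_M(k)=\sum_{uv}\gamma_{uv}\Pr\big(|\bZ^{uv}|=k-1\big).
\label{eq:slid}
\end{equation}
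Moreover, for every real $x$,
\begin{equation}
-h\,\gamma^-\leq\pi_{M'}(x)-\pi_M(x)\leq h\,\gamma^+,\qquad
h=\sqrt{\frac{1}{2\mathrm{e}}\Big(\frac1{\lambda_M}+\frac1{\lambda_{M'}}\Big)} .
\label{eq:sl}
\end{equation}
\end{theorem}

\begin{proof}
The function $f(\bx)=\max(|\bx|-k,0)$ satisfies $\Delta_u\Delta_vf(\bx)=1_{\{|\bx|=k-1\}}$, which gives \eqref{eq:slid}. Both stop-loss functions are linear between integers, and all terms of \eqref{eq:sl} are continuous in the dependence parameters. We may thus take these positive. By \eqref{eq:slid} and \eqref{eq:Z}, it is then enough to show that $\Pr(|\bX^{(s)}|=j)\leq h$ for all $s$ and $j$.

The variable $|\bX^{(s)}|$ is compound Poisson with rate $\mu_s=\lambda\sum_B\nu_s(B)$ and strictly positive jumps. The partial sums $S_0<S_1<\cdots$ of the jumps visit $j$ at most once, so $\sum_i\Pr(S_i=j)\leq1$. Therefore
\[
\Pr\big(|\bX^{(s)}|=j\big)=\sum_{i\geq0}\frac{\mathrm{e}^{-\mu_s}\mu_s^i}{i!}\Pr(S_i=j)\leq\max_{i\geq0}\frac{\mathrm{e}^{-\mu_s}\mu_s^i}{i!}\leq\frac1{\sqrt{2\mathrm{e}\mu_s}},
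\]
where the last step is the standard bound on Poisson probabilities \citep[Appendix]{bhj}.

Now $\mu_s/\lambda$ is the expected number of blocks in the common refinement of the partitions \eqref{eq:two}. The expected number of blocks of the first of them is
\[
1+\sum_{e\in\cE}(1-\alpha_e^{1-s})\geq(1-s)\Big(1+\sum_{e\in\cE}(1-\alpha_e)\Big)=(1-s)\frac{\lambda_M}{\lambda},
\]
by the concavity of $z\mapsto1-\alpha_e^z$. For the second, it is likewise at least $s\lambda_{M'}/\lambda$. Hence
\[
\mu_s\geq\max\big((1-s)\lambda_M,\,s\lambda_{M'}\big)\geq\big(1/\lambda_M+1/\lambda_{M'}\big)^{-1},
\]
and the result follows.
\end{proof}

For fixed trees and parameters, the bounds in \eqref{eq:sl} grow like $\sqrt\lambda$, as does the standard deviation of $M$. For $\kappa\in(0,1)$, the Tail-Value-at-Risk satisfies $\mathrm{TVaR}_\kappa(M)=\min_x\{x+\pi_M(x)/(1-\kappa)\}$ \citep{ru}. It follows that
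\[
-\frac{h\,\gamma^-}{1-\kappa}\leq\mathrm{TVaR}_\kappa(M')-\mathrm{TVaR}_\kappa(M)\leq\frac{h\,\gamma^+}{1-\kappa}.
\]

\section{Numerical example}
\label{s:num}

We illustrate the mixed-sign comparisons on a case that can be checked by hand. Let $\cT$ be the series tree with successive vertices $1,3,2,4$, and $\cT'$ the one with successive vertices $1,2,3,4$. Take $\lambda=1$ and all dependence parameters equal to $1/2$. Table~\ref{tab} shows that the two fields are not comparable in the supermodular order. Their sums have the same distribution, since the trees are isomorphic.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\hline
Pair $uv$ & $12$ & $34$ & $13$ & $24$ & $23$ & $14$\\
\hline
$\Cov(N_u,N_v)$ & $1/4$ & $1/4$ & $1/2$ & $1/2$ & $1/2$ & $1/8$\\
$\Cov(N'_u,N'_v)$ & $1/2$ & $1/2$ & $1/4$ & $1/4$ & $1/2$ & $1/8$\\
$\gamma_{uv}$ & $1/4$ & $1/4$ & $-1/4$ & $-1/4$ & $0$ & $0$\\
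\hline
\end{tabular}
\caption{Covariances on the two series trees.}
\label{tab}
\end{table}

Corollary~\ref{cor:cx} nevertheless orders all weighted sums with $\omega_1,\omega_2\geq0\geq\omega_3,\omega_4$. Consider $W=N_1+N_2-N_3-N_4$ and its counterpart $W'$. By Lemma~\ref{lem:shock}, $W$ is compound Poisson, with jumps $1$ and $-1$ at rate $7/8$ each. The variable $W'$ has the same jumps, together with jumps $2$ and $-2$ at rate $1/4$ each. Thus $W'$ is distributed as $W$ plus an independent centred variable, which confirms $W\preceq_{cx}W'$. The variances are $7/4$ and $15/4$. Their difference agrees with \eqref{eq:main}, in which four pairs contribute $1/2$ each.

Corollary~\ref{cor:kahane} also applies to the indicator of $\{x_1\geq k_1,\,x_2\geq k_2,\,x_3\leq k_3,\,x_4\leq k_4\}$. This event is therefore at least as likely on $\cT'$ as on $\cT$, whatever the thresholds. For $(k_1,k_2,k_3,k_4)=(1,1,0,0)$, Lemma~\ref{lem:shock} gives the probabilities
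\[
\mathrm{e}^{-7/4}(1-\mathrm{e}^{-1/2})(1-\mathrm{e}^{-1/4})\approx0.015
\quad\text{and}\quad
\mathrm{e}^{-3/2}(1-\mathrm{e}^{-3/4}-\mathrm{e}^{-1/2}+\mathrm{e}^{-1})\approx0.064
\]
on $\cT$ and $\cT'$, respectively.

\section{Conclusion}

We have shown that tree-structured Poisson MRFs with a common mean can be compared through their covariances in the same way as Gaussian vectors, even when their trees are unrelated and only partly observed. One identity characterizes the supermodular order, orders expectations when covariances move in opposite directions, and bounds the error caused by a misspecified tree. It combines two facts. Refining independent percolation partitions interpolates between two fields without altering their marginals, and Theorem~\ref{th:mvt} splits the resulting derivative into pairwise terms with the right signs. The latter concerns only tree metrics, and may be of use for other models built from the splits of a tree.

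\end{document}
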